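# Finding Good Proofs beyond Horn Ontologies: A Datalog Dichotomy for Local Derivers, Assuming FPT ≠ W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs can explain the answers to ontology-mediated queries, but the search for small proofs has so far been analysed for Horn ontologies. With disjunction, proofs may be exponential in the data, so an explanation service can only be expected to be fast when a small proof exists. We determine the queries for which this is possible. Fix a normalized $\mathcal{ALCHI}$ TBox and a union of conjunctive queries. We consider a Skolemized resolution deriver and all its *local* extensions, which reason by cases over statements about boundedly many individuals. Assuming FPT ≠ W[1], proofs can be found in time polynomial in the size of the data and of the smallest proof if and only if the query is Datalog-rewritable. For every other query, it is NP-hard to approximate the minimal size or tree size within any polynomial, even if query answering is tractable. Under the same assumption, propositional resolution is automatable on a finite-domain constraint satisfaction problem exactly when that problem has bounded width. In particular, it is then not automatable on systems of parity equations.

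## 1 Introduction

Step-by-step derivations were proposed early on as explanations for query answers over description logic (DL) ontologies [16]. Alrabbaa, Borgwardt, Koopmann and Kovtunova [3] asked how hard it is to find *good* derivations. Using the framework of [2], they fix the admissible inferences by a *deriver* and measure proofs by their size or tree size. To separate the cost of explaining an answer from the cost of computing it, they assume that the entailment is already known to hold. Their analysis covers lightweight DLs and was later extended to Horn-$\mathcal{ALCHOI}$ [4], where every answer still has a proof of polynomial size in the data. More recent work studies how to recover proofs after a rule set has been transformed [19].

Here we turn to ontologies with disjunction. Their queries correspond to constraint satisfaction problems (CSPs) and to the logic MMSNP [13], and some answers have only exponentially large proofs. For CSPs, Atserias and Ochremiak [8] determined when this happens in resolution and several other calculi. Such worst-case bounds do not say whether a small proof can be found *when there is one*. This property is known as *automatability* [15]. It fails for resolution on arbitrary formulas unless P = NP [7], and also for resolution over bounded conjunctions [18]; see [1] for the first result of this kind. These reductions use unrestricted clauses, which a fixed ontology need not be able to express. In particular, they do not cover queries that can be answered by Gaussian elimination.

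We classify all unions of conjunctive queries over normalized $\mathcal{ALCHI}$ TBoxes, and over a more general class of disjunctive existential rules. We extend the Skolemized deriver of [3] to a clause deriver $\mathfrak D_\vee$. Our results hold for every *local* extension of it. Such an extension may use arbitrary TBox reasoning, and case distinctions on arbitrary first-order sentences about boundedly many individuals. If the query is Datalog-rewritable, then proofs from the original TBox can be computed in polynomial time. Otherwise, no local extension is automatable unless FPT = W[1], and it is NP-hard to tell tree size at most $s$ from size above $s^c$, for any constant $c$ and $s$ in binary. We obtain the same dichotomy for propositional resolution on finite-domain CSPs. To our knowledge, the hardness part is new even for parity equations.

The main new ingredient is a family of linear systems whose level of local consistency reflects the distance from a word to a linear code. We turn consistency into a bound on proof size by adapting the switching argument of Segerlind, Buss and Impagliazzo [22]. The idea of moving a parameterized gap into the exponent of the proof size is due to Alekhnovich and Razborov [1]. We rely on the hardness of approximate decoding [5, 12], and on the characterization of Datalog-rewritability for MMSNP [20], which extends the Barto–Kozik theorem [9]. Full proofs are in the appendix.

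## 2 Preliminaries

**Proofs.** Following [2, 3], a *proof* is a finite acyclic directed hypergraph whose vertices are labeled by sentences. Its leaves are axioms or facts, its unique sink is the goal, and every other vertex is the conclusion of exactly one sound inference. A *deriver* specifies which inferences are allowed. The *size* of a proof is its number of vertices, and its *tree size* is the size of its tree unraveling.

**DLs and Disjunctive Rules.** Predicates have arbitrary positive arity. A *TBox* $\mathcal T$ is a finite set of role inclusions, $r(x,y)\to r'(x,y)$ or $r(x,y)\to r'(y,x)$, and of rules
$$\psi\to\exists\vec u_1.\chi_1\lor\dots\lor\exists\vec u_n.\chi_n\qquad(n\ge0).$$
Here $\psi$ and the $\chi_i$ are conjunctions of atoms without individual names or equality, and body and head share at most one variable. The body may be $\top(x)$. This covers the usual normal form of $\mathcal{ALCHI}$. An *ABox* $\mathcal A$ is a finite set of facts, and $\mathcal A|_X$ consists of those that use only names from $X$. We make no unique name assumption.

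**Conjunctive Queries.** An *ontology-mediated query* (OMQ) $Q=(\mathcal T,\Sigma,\mathbf q)$ consists of a TBox, a finite signature $\Sigma$ for the ABoxes, and a union $\mathbf q$ of Boolean conjunctive queries (CQs). The answer to be explained is already substituted into $\mathbf q$, and $G_0$ denotes the set of names in $\mathbf q$. We write $\mathcal A\models Q$ for $\mathcal T\cup\mathcal A\models\mathbf q$. A *countermodel* of $\mathcal A$ is a model of $\mathcal T\cup\mathcal A$ in which $\mathbf q$ is false. The OMQ is *Datalog-rewritable* if some Datalog program, with constants from $G_0$, derives its goal on exactly those $\Sigma$-ABoxes that entail $Q$.

We study data complexity, so all constants may depend on $Q$ and on the deriver. Logarithms are binary.

**Example 1.** Let $\Sigma=\{E_0,E_1,r_1,r_2,r_3\}$ and $\mathbf q=\exists x.\mathit{Fault}(x)$. Let $\mathcal T$ contain $\top\sqsubseteq A_0\sqcup A_1$ and
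$$E_c\sqcap\exists r_1.A_i\sqcap\exists r_2.A_j\sqcap\exists r_3.A_k\sqsubseteq\mathit{Fault}\qquad\text{whenever } i+j+k\not\equiv c\pmod 2 .$$
An ABox describes parity checks, and it entails the query iff they cannot all succeed. Gaussian elimination decides this in polynomial time, but there is no Datalog rewriting [17].

## 3 Derivation Structures for Disjunctive Ontologies

### 3.1 The Clause Deriver

The deriver $\mathfrak D_{\mathsf{sk}}$ of [3] derives ground atoms from the Skolemized TBox $\mathcal T^s$ and then assembles the query. To reason by cases, we label vertices by *clauses*. A clause is a finite set of sentences, called its *literals*, read as a disjunction.

Let $m$ bound all arities and the number of terms in each rule body and each disjunct of $\mathbf q$. A Boolean CQ over the predicates of $Q$ is *small* if it has at most $m$ distinct variables and names in total. For a small CQ $\exists\vec y.\psi(\vec a,\vec y)$ we introduce *witness terms* $\vec f_\psi(\vec a)$, governed by the name-free axiom
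$$\forall\vec x.\big(\exists\vec y.\psi(\vec x,\vec y)\to\psi(\vec x,\vec f_\psi(\vec x))\big).$$
*Ground terms* are built from names and witness terms by the Skolem functions of $\mathcal T^s$, which are at most unary.

**Definition 1 (Clause Deriver).** The literals of $\mathfrak D_\vee$ are ground atoms, small CQs and their negations. It has the following inferences.

- **(MP)** From a rule $\psi\to\chi_1\lor\dots\lor\chi_n$ of $\mathcal T^s$, infer $\bigvee_{\alpha\in\psi}\neg\pi(\alpha)\lor\pi(\beta_1)\lor\dots\lor\pi(\beta_n)$, for a ground substitution $\pi$ and atoms $\beta_i\in\chi_i$.
- **(E)** Infer $\neg\alpha_1\lor\dots\lor\neg\alpha_n\lor\phi$ if $\alpha_1\land\dots\land\alpha_n$ is a ground instance of the small CQ $\phi$.
- **(W)** From the witness axiom for $\phi=\exists\vec y.\psi(\vec a,\vec y)$, infer $\neg\phi\lor\alpha$ for an atom $\alpha$ of $\psi(\vec a,\vec f_\psi(\vec a))$.
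- **(Res)** From $C\lor L$ and $C'\lor\neg L$, infer $C\lor C'$.
- **(Wk)** From $C$, infer any clause that contains $C$.

The goal is the clause formed by the disjuncts of $\mathbf q$.

**Lemma 2.** *Let $C$ be a clause of small CQs and negated small CQs. If $\mathcal T\cup\mathcal A\models C$, then $C$ has a proof in $\mathfrak D_\vee$.*

If $\mathcal A$ and $C$ use only a constant number of names, there are finitely many cases up to renaming. A proof of constant tree size can then be taken from a table.

### 3.2 Local Derivers

A lower bound should not depend on these particular schemas. For instance, [3] suggests combining query inferences with a calculus for TBox reasoning. We therefore consider a much larger class of derivers. Let $\mathcal T^+\supseteq\mathcal T$ be any name-free theory such that every model of $\mathcal T$ can be expanded to a model of $\mathcal T^+$. It may contain Skolem axioms, definitions and arbitrary consequences of $\mathcal T$.

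**Definition 3 (Local Deriver).** A deriver is *$b$-local* if, for some such $\mathcal T^+$, the following hold.

1. Every vertex is labeled by a clause whose literals are first-order sentences with at most $b$ individual names each. Leaves are facts of $\mathcal A$ or axioms of $\mathcal T^+$.
2. Every inference has at most $b$ premises. If $C_1,\dots,C_n$ are the premises and $C$ is the conclusion, then for all $L_1\in C_1,\dots,L_n\in C_n$ there is $C'\subseteq C$ with $|C'|\le b$ and $\mathcal T^+\cup\{L_1,\dots,L_n\}\models C'$.

It is *local* if it is $b$-local for some $b\ge1$.

Neither the length of clauses nor the complexity of literals is restricted. The deriver $\mathfrak D_\vee$ is local, since a ground term contains at most $m$ names. It remains local if we add resolution on assertions of complex concepts or on bounded conjunctions, or any sound inferences between name-free axioms with boundedly many premises. A *local extension* of $\mathfrak D_\vee$ is a local deriver that admits all inferences of $\mathfrak D_\vee$.

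Some restriction of this kind is necessary, because a deriver that can add linear equations handles Example 1 in polynomial time. Locality also excludes the deriver $\mathfrak D_{\mathsf{cq}}$ of [3], whose CQs can contain any number of names.

## 4 The Complexity of Finding Good Proofs

A deriver is *automatable on $Q$* if some algorithm, given an ABox $\mathcal A\models Q$, outputs a proof in time polynomial in $|\mathcal A|$ and the minimal size of a proof. Our main result is the following.

**Theorem 4.** *Assume FPT ≠ W[1]. For every OMQ $Q$ and every local extension $\mathfrak D$ of $\mathfrak D_\vee$, the following are equivalent.*

1. *$Q$ is Datalog-rewritable.*
2. *Given $\mathcal A\models Q$, a proof in $\mathfrak D$ can be computed in time polynomial in $|\mathcal A|$.*
3. *$\mathfrak D$ is automatable on $Q$.*

The positive part needs no complexity assumption. A derivation in the rewriting is not yet an explanation, since its auxiliary predicates have no meaning in $\mathcal T$. We use the rewriting only to bound how many individuals must be considered at once, as in the known link between Datalog and narrow resolution [6, 8].

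**Theorem 5.** *If $Q$ is Datalog-rewritable, then a proof in $\mathfrak D_\vee$ can be computed in polynomial time from any ABox $\mathcal A\models Q$.*

For the negative part, we relax the decision problem of [3]. An instance of $\mathsf{Gap}_c$ consists of an ABox $\mathcal A\models Q$ and a number $s\ge|\mathcal A|$. The task is to distinguish two cases:

- $\mathfrak D_\vee$ has a proof of size at most $s$ (in the *tree version*, of tree size at most $s$);
- every proof in $\mathfrak D$ has size greater than $s^c$.

**Theorem 6.** *Let $Q$ be an OMQ that is not Datalog-rewritable, let $\mathfrak D$ be a local extension of $\mathfrak D_\vee$, and let $c\ge1$.*

*(a) Both versions of $\mathsf{Gap}_c$ are NP-hard if $s$ is given in binary.*

*(b) $\mathsf{Gap}_c$ cannot be solved in time polynomial in $s$ unless FPT = W[1].*

*(c) The tree version cannot be solved in time polynomial in $s$ unless every problem in W[1] has a randomized fixed-parameter algorithm.*

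Thus, in Example 1, the answer is computable in polynomial time, but the logarithm of the minimal proof size is NP-hard to approximate within any constant factor.

The proof rests on four lemmas. The first encodes linear equations in ABoxes, so that each individual carries information about only one variable or equation.

**Lemma 7.** *If $Q$ is not Datalog-rewritable, there is a prime $p$ such that the following holds for every $\rho\ge3$. There are a finite set of names $G\supseteq G_0$, an ABox $\mathcal A_G$ over $G$, a model $\mathcal I$ of $\mathcal T$, and a polynomial-time translation*
$$E\ \mapsto\ \mathcal A_E=\mathcal A_G\cup\bigcup_{e\in E}\mathcal A_e$$
*of linear systems over $\mathbb F_p$ with between $3$ and $\rho$ variables per equation, with these properties.*

- **(G1)** *Each name outside $G$ is owned by one variable or one equation, and each owner has $O(1)$ names. The ABox $\mathcal A_e$ depends only on $e$. Its names are in $G$ or are owned by $e$ or by variables of $e$.*
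- **(G2)** *If $E$ is unsolvable, then $\mathcal A_E\models Q$.*
- **(G3)** *Every assignment $\xi$ to the variables determines an interpretation of the names in $\mathcal I$, giving a structure $\mathcal I_\xi$. Names in $G$ have fixed values. The value of any other name depends only on the restriction of $\xi$ to its owner. In $\mathcal I_\xi$, the query is false, $\mathcal A_G$ is true, and $\mathcal A_e$ is true whenever $\xi$ satisfies $e$.*

We reduce from *gap decoding*. The input consists of vectors $v_0,\dots,v_n\in\mathbb F_p^d$ and a number $k\ge1$. In a yes-instance, $v_0$ is a linear combination of at most $k$ of the other vectors. In a no-instance, it is not a combination of at most $K=\gamma k$ of them. For every prime $p$ and constant $\gamma\ge1$, this problem is NP-hard [5] and W[1]-hard in $k$ [12, Theorem 5.1, which applies over every finite field]. We take $\gamma$ to be a multiple of $8$. We may assume that $v_0$ is in the span of the other vectors, since this can be tested in polynomial time.

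Given $\ell\ge K$, let $\Gamma$ be the $\ell\times\ell$ grid with a path of $d$ vertices starting at each grid point. Its vertices are the pairs $(u,j)\in[\ell]^2\times[d]$. The vertices $(u,1)$ form the grid, and $(u,j)$ is adjacent to $(u,j+1)$. Orient the edges arbitrarily and fix a vertex $t_0$.

The system $E_\ell$ has a variable $x_t$ for each vertex $t$, and a variable $y_{i,f}$ for each $i\in\{0,\dots,n\}$ and edge $f$. For each $i$ and $t=(u,j)$, it has the equation
$$e_{i,t}:\qquad v_i[j]\,x_t+\sum_{f\text{ leaves }t}y_{i,f}-\sum_{f\text{ enters }t}y_{i,f}=\begin{cases}1&\text{if }(i,t)=(0,t_0),\\0&\text{otherwise.}\end{cases}$$
Each vector thus contributes a Tseitin system [23], and these systems interact only through the variables $x_t$. Every equation has between one and six variables.

If $\sum_i\kappa_iv_i=0$ and $\kappa_0=1$, then $\sum_{i,t}\kappa_ie_{i,t}$ is the equation $0=1$. Hence $E_\ell$ is always unsolvable. Intuitively, a refutation has to sweep through the grids of all participating vectors at the same time, remembering $\ell$ values for each.

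To make this precise, call a system *$w$-consistent* if there is a nonempty family $\mathcal F$ of partial assignments such that:

- $\mathcal F$ is closed under restriction;
- each member satisfies all equations whose variables it assigns;
- each member with fewer than $w$ variables extends within $\mathcal F$ to any further variable.

**Lemma 8.** *For a no-instance, $E_\ell$ is $(K\ell/8)$-consistent.*

To pass from consistency to size, we split each value into additive shares, so that no $b$ individuals reveal it. Let $R=\max(3,b+1)$. Given a system $E$, the system $E^R$ has *shares* $z_1,\dots,z_R$ for each variable $z$. For each equation $e:\sum_za_zz=c_e$, it has variables $z^e_{ij}$, where $z$ occurs in $e$ and $i,j\in[R]$, and the equations
$$\text{row }(e,z,i):\ \sum_jz^e_{ij}=z_i,\qquad\qquad\text{column }(e,j):\ \sum_za_z\sum_iz^e_{ij}=\begin{cases}c_e&\text{if }j=1,\\0&\text{otherwise.}\end{cases}$$
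Adding up the shares turns a solution of $E^R$ into one of $E$. From now on we apply Lemma 7 with $\rho=6R$.

**Lemma 9.** *For every $b$-local deriver there are constants $\varepsilon,c_0>0$ such that the following holds. If $E$ is $w$-consistent and has between one and six variables per equation, then every proof of $\mathbf q$ from $\mathcal A_{E^R}$ has size at least $2^{\varepsilon w-c_0}$.*

This bound does not depend on the number of variables. That is essential for Theorem 6(b), where $w$ is only logarithmic in the size of the system. For yes-instances, there is a corresponding upper bound.

**Lemma 10.** *For a yes-instance, $\mathfrak D_\vee$ has a proof of $\mathbf q$ from $\mathcal A_{E_\ell^R}$ of size $2^{O(k\ell)}d$, and one of tree size $2^{O(k(\ell+\log d))}$.*

## 5 Resolution for Constraint Satisfaction

The same lemmas apply to propositional resolution. Let $\mathbb T$ be a finite relational structure. The problem $\mathrm{CSP}(\mathbb T)$ asks whether a given structure maps homomorphically to $\mathbb T$. It has *bounded width* if its complement is definable in Datalog.

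The *direct encoding* of an instance has a variable $P_t(a)$ for each element $a$ and each value $t$ of $\mathbb T$. Its clauses say that each element has exactly one value, and they exclude each forbidden tuple of values for each constraint.

**Theorem 11.** *Assume FPT ≠ W[1]. Resolution is automatable on the direct encodings of unsatisfiable instances of $\mathrm{CSP}(\mathbb T)$ iff $\mathrm{CSP}(\mathbb T)$ has bounded width. In particular, it is not automatable on unsatisfiable systems of parity equations with at most three variables each.*

## 6 Conclusion

For local extensions of the clause deriver, and assuming FPT ≠ W[1], efficient proof search is possible exactly for the Datalog-rewritable queries. The boundary depends only on the meaning of the query, and no amount of additional TBox reasoning moves it. On the tractable side, our proofs have polynomial size, but they need not be optimal.

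We have not treated nominals, number restrictions or transitive roles. It also remains open whether the dichotomy holds for a disjunctive version of $\mathfrak D_{\mathsf{cq}}$ with unboundedly many names per CQ.

## A Proof Details

### A.1 Derivation Structures

**Proof of Lemma 2.** Treat ground atoms and small CQs as propositional variables, identifying a fact with the CQ that consists of it. Suppose a truth assignment satisfies $\mathcal A$ and all conclusions of (MP), (E) and (W), but falsifies $C$. By (MP), the true ground atoms form a model of $\mathcal T\cup\mathcal A$. By (E) and (W), each small CQ has its assigned truth value in this model. This contradicts $\mathcal T\cup\mathcal A\models C$.

By compactness, $C$ follows propositionally from finitely many of these clauses. Resolution with weakening derives every non-tautological consequence, and the tautologies $\neg\phi\lor\phi$ are derivable from (W) and (E). ∎

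For a finite set of names $X$, let $\Lambda_X$ be the set of small CQs with names from $X$. It is finite up to renaming variables. For a truth assignment $\tau$ to some small CQs, let $[\tau]$ be the clause that consists of the disjuncts of $\mathbf q$ and all literals falsified by $\tau$. If no countermodel of $\mathcal A$ agrees with $\tau$, then $[\tau]$ has a proof from $\mathcal A$ by Lemma 2.

We need two gluing lemmas in the style of the type constructions of [13]. Duplicating an element preserves equality-free sentences. When gluing, we may therefore assume that names denote themselves and that different models have disjoint sets of unnamed elements. A small CQ *with parameters* may use domain elements in place of names.

**Lemma 12.** *Let $\mathcal I,\mathcal J$ be models of $\mathcal T$ whose domains intersect in a set of names $X$, and which agree on $\Lambda_X$. Then $\mathcal I\cup\mathcal J$ is a model of $\mathcal T$. A small CQ with parameters in $\mathcal I$ holds in the union iff it holds in $\mathcal I$, and likewise for $\mathcal J$.*

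*Proof.* Take a match of such a CQ in the union. Its atoms in $\mathcal J$, with all elements outside $X$ quantified, form a member of $\Lambda_X$. This CQ also holds in $\mathcal I$, so the match can be moved into $\mathcal I$ while fixing the elements of $\mathcal I$.

Now suppose a rule body is matched in the union. The variable shared with the head, if any, is mapped into one of the two models. The body holds at that element in that model, and hence so does the head. Role inclusions are preserved by unions. ∎

Fix a finite set of names $G\supseteq G_0$ and an ABox $\mathcal A$, and let $V$ be the set of its names outside $G$. For $X\subseteq V$, put
$$\Lambda^G_X=\Lambda_G\cup\bigcup_{a\in X}\Lambda_{G\cup\{a\}}.$$
Call $X$ *connected* if it is connected under co-occurrence in facts of $\mathcal A|_{G\cup X}$. The empty set counts as connected. Given a truth assignment $\tau$ to $\Lambda_V^G$, call $X$ *realizable* if some countermodel of $\mathcal A|_{G\cup X}$ agrees with $\tau$ on $\Lambda_X^G$.

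**Lemma 13.** *If all connected sets of size at most $m$ are realizable, then $V$ is realizable.*

*Proof.* By gluing components over $G$ with Lemma 12, every $X$ with $|X|\le m$ is realized by some $\mathcal J_X$. Call $\mathcal J_\emptyset$ and the models $\mathcal J_{\{a\}}$, $a\in V$, the *parts*. They pairwise intersect in $G$. Let $\mathcal J$ be the union of the parts and of the closure of $\mathcal A$ under the role inclusions.

Let $Y$ be a set of at most $m$ elements of $\mathcal J$. Let $X$ contain those $a$ for which $Y$ meets $\mathcal J_{\{a\}}$ outside $G$. The atoms of any one part on $Y$, with unnamed elements quantified, form a member of $\Lambda_X^G$ that is true under $\tau$. The remaining atoms on $Y$ follow from $\mathcal A|_{G\cup X}$. Hence $\mathcal J|_Y$ has a homomorphism to $\mathcal J_X$ that fixes all names.

Now take a small CQ with parameters in one part, and a match in $\mathcal J$ with image $Y$. The matched atoms outside that part contain none of its unnamed elements. Form their conjunction and quantify all elements except the names of that part. The result belongs to $\Lambda_X^G$ and holds in $\mathcal J_X$. It is therefore true under $\tau$ and holds in the part. So the whole match can be moved into the part.

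It follows that $\mathcal J$ agrees with $\tau$ and falsifies $\mathbf q$. It satisfies $\mathcal T$ by the argument used for Lemma 12. ∎

### A.2 Rewritable Queries

**Proof of Theorem 5.** Let $\Pi$ be a rewriting with at most $k$ variables per rule. A *bag* is a set $X$ consisting of $G_0$ and at most $k$ further names of $\mathcal A$. A *type* on $X$ is a truth assignment to $\Lambda_X$. There are polynomially many bags, each with constantly many types.

We *eliminate* a type $\tau$ on $X$, and derive $[\tau]$, in either of two cases.

1. No countermodel of $\mathcal A|_X$ agrees with $\tau$. Then $[\tau]$ has a proof of constant size, found in a finite table.
2. For some bag $X'$, all types on $X'$ that agree with $\tau$ on $\Lambda_{X\cap X'}$ have been eliminated. We resolve their clauses on the CQs outside $\Lambda_{X\cap X'}$ and weaken the result to $[\tau]$. This takes constantly many steps.

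The process ends in polynomial time. If all types on $G_0$ are eliminated, resolving their clauses yields $\mathbf q$. Suppose instead that one survives. Then every bag has a surviving type. Moreover, every surviving type has an agreeing surviving type on every other bag.

Take a derivation tree of $\Pi$ on $\mathcal A$. Each node $t$ is a ground rule instance, whose names together with $G_0$ form a bag $X_t$. For each name $a\notin G_0$, use a separate copy of $a$ in each connected component of $\{t\mid a\in X_t\}$. This gives a derivation tree of $\Pi$ on an ABox $\mathcal A'$ of renamed facts. Thus $\mathcal A'\models Q$.

Going down the tree, choose surviving types $\tau_t$ that agree on the intersections of adjacent bags. For each $t$, take a countermodel of $\mathcal A|_{X_t}$ that agrees with $\tau_t$, and rename its names to their copies at $t$. Glue these models in top-down order. Each new model meets the previous union exactly in the names it shares with its parent. By Lemma 12, each step gives a model of $\mathcal T$ and preserves the types chosen so far. The result is a countermodel of $\mathcal A'$, a contradiction. ∎

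### A.3 Non-Rewritable Queries

A *connected MMSNP class* is given by finitely many colors and finitely many connected, finite, vertex-colored structures, called patterns. It contains the finite structures that have a coloring into which no pattern maps homomorphically. We use the following result of Mottet, Nagy, Pinsker and Wrona [20, Section 5 together with Theorem 2.3], which builds on [14].

**Theorem 14** ([20]). *Let $\mathcal C$ be a connected MMSNP class whose complement is not definable in Datalog. Then $\mathcal C$ is the class of finite structures that map to some countable structure $\mathbb B$, and for some prime $p$, the structure $\mathbb B$ pp-constructs $(\mathbb F_p;\ x+y+z=0,\ x+y+z=1)$.*

The latter structure is a core. It therefore pp-constructs its expansion by constants, and pp-constructions compose [10]. In that expansion, every linear equation is pp-definable.

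Explicitly, we obtain a number $D$ and maps $\mathsf{enc}\colon\mathbb F_p\to B^D$ and $\mathsf{dec}\colon B^D\to\mathbb F_p$. For each linear equation $e$, we obtain a conjunctive formula $\phi_e$, possibly with equalities and existential quantifiers, that has $D$ free variables for each variable of $e$. The map $\mathsf{enc}$ sends solutions of $e$ to tuples that satisfy $\phi_e$ in $\mathbb B$. The map $\mathsf{dec}$ sends all tuples that satisfy $\phi_e$ to solutions of $e$.

**Proof of Lemma 7.** *Removing the names of the query.* A fact that is not entirely over $G_0$ can be read as a fact about its other arguments. For example, $r(g,a)$ with $g\in G_0$ becomes $r_{g,\cdot}(a)$. For an ABox $\mathcal A_0$ over $G_0$, let $\mathcal C(\mathcal A_0)$ contain the finite structures $\mathbb S$ over this extended signature, with domain disjoint from $G_0$, for which $\mathcal A_0\cup\mathbb S$ has a countermodel.

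Suppose all these classes had Datalog-definable complements. Given $\mathcal A$, define $\tilde{\mathcal A}$ on copies of all its names by views such as $r_{g,\cdot}(x)\leftarrow r(g,x)$. The ABoxes $\mathcal A|_{G_0}\cup\tilde{\mathcal A}$ and $\mathcal A$ are homomorphically equivalent by maps that fix $G_0$. Thus $\mathcal A\models Q$ iff $\tilde{\mathcal A}\notin\mathcal C(\mathcal A_0)$ for some $\mathcal A_0\subseteq\mathcal A|_{G_0}$. This condition can be expressed in Datalog, contrary to our assumption. So we can fix $\mathcal A_0$ such that the complement of $\mathcal C=\mathcal C(\mathcal A_0)$ is not definable in Datalog.

*Selecting a connected class.* For each truth assignment $\tau_0$ to $\Lambda_{G_0}$ that is realized by a countermodel of $\mathcal A_0$, we define a connected MMSNP class. The colors of an element $a$ are the extensions of $\tau_0$ to $\Lambda_{G_0\cup\{a\}}$. The patterns are the connected colored structures with at most $m$ elements that are not realizable together with $\mathcal A_0$.

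The union of these classes is $\mathcal C$. Indeed, a countermodel induces a coloring, and it would realize any pattern that maps into that coloring. The converse is Lemma 13.

Write $\mathcal C=\mathcal C_1\cup\dots\cup\mathcal C_h$, where no class is contained in another. Datalog is closed under intersection, so we may assume that the complement of $\mathcal C_1$ is not definable in Datalog. Apply Theorem 14 to $\mathcal C_1$. Let $\mathbb S$ be a disjoint union of one structure from $\mathcal C_1\setminus\mathcal C_j$ for each $j>1$. Then $\mathbb S$ maps to $\mathbb B$, and a structure that contains $\mathbb S$ lies in $\mathcal C$ iff it maps to $\mathbb B$.

*The translation.* Represent a variable $z$ by a $D$-tuple of names. If the coordinate function $\mathsf{enc}_i$ is constant with value $o$, then the $i$-th name is $[o]$, which is shared by all variables. Otherwise it is the pair consisting of $z$ and the function $\mathsf{enc}_i$, and it is owned by $z$. Let $G$ consist of $G_0$, the elements of $\mathbb S$ and the shared names. Put $\mathcal A_G=\mathcal A_0\cup\mathbb S$.

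In $\phi_e$, remove by substitution all equalities that involve a quantified variable. Let $\mathcal A_e$ consist of its relational atoms. We use the representing tuples for the free variables, and fresh names owned by $e$ for the quantified ones. This gives (G1).

Each remaining equality relates a coordinate $i$ of some $z$ to a coordinate $j$ of some $z'$. Since $e$ has at least three variables, any two of them take all pairs of values in its solutions. If $z=z'$, it follows that $\mathsf{enc}_i=\mathsf{enc}_j$. If $z\ne z'$, both functions are the same constant. In either case, the two names already coincide. So a homomorphism from $\mathbb S\cup\bigcup_e\mathcal A_e$ to $\mathbb B$ satisfies every $\phi_e$, and $\mathsf{dec}$ turns it into a solution of $E$. This proves (G2).

Up to renaming, there are finitely many equations with at most $\rho$ variables. For each of their solutions, fix witnesses in $\mathbb B$ for the quantified variables of $\phi_e$. Let $\mathbb B_0$ be the finite substructure induced by these witnesses and the coordinates of the values of $\mathsf{enc}$. The disjoint union of $\mathbb S$ and $\mathbb B_0$ lies in $\mathcal C$, so together with $\mathcal A_0$ it has a countermodel $\mathcal I$.

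In $\mathcal I_\xi$, the names in $G_0$ and $\mathbb S$ keep their values, and the tuple representing $z$ is interpreted by $\mathsf{enc}(\xi(z))$. The names owned by $e$ are interpreted by the fixed witnesses if $\xi$ satisfies $e$, and by a fixed element otherwise. This gives (G3). ∎

**Proof of Lemma 8.** We use a subadditive measure on derived equations, as in [11]. Put $w=K\ell/8$, so that $8\le w\le\ell^2/8$. Let $\|\cdot\|$ denote Hamming weight. Since we have a no-instance,
$$\sum_i\kappa_iv_i=0\ \text{ and }\ \|\kappa\|\le K\quad\text{imply}\quad\kappa_0=0.\tag{1}$$

For a map $\lambda$ from the vertices of $\Gamma$ to $\mathbb F_p^{n+1}$, let $e_\lambda=\sum_{i,t}\lambda_i(t)e_{i,t}$. In this equation:

- the coefficient of $y_{i,f}$, for $f=(t,t')$, is $\lambda_i(t)-\lambda_i(t')$;
- the coefficient of $x_{(u,j)}$ is the $j$-th entry of $\sum_i\lambda_i(u,j)v_i$;
- the right-hand side is $\lambda_0(t_0)$.

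Let $\mu(\lambda)$ be the average of $\|\lambda(u,1)\|$ over all grid points $u$.

*Claim. If $e_\lambda$ has at most $w$ variables and $\mu(\lambda)\le K/4$, then $e_\lambda=e_{\lambda'}$ for some $\lambda'$ with $\mu(\lambda')\le K/8$.*

Call $u$ *clean* if $\|\lambda(u,1)\|\le K$ and no variable of $e_\lambda$ belongs to a vertex or edge of the path at $u$. At most a quarter of the grid points fail the first condition, and at most an eighth fail the second. So at least half are clean.

For clean $u$, the map $\lambda$ has a constant value $\kappa$ on the path at $u$, and $\sum_i\kappa_iv_i=0$. By (1), the constant map $\kappa$ on $\Gamma$ gives the equation $0=0$. Hence $e_{\lambda-\kappa}=e_\lambda$.

Now choose grid points $u,u'$ independently and uniformly. Join them along the row of $u$ and then along the column of $u'$. Each grid edge is used with probability at most $1/(2\ell)$. The numbers $\|\lambda(t)-\lambda(t')\|$, summed over all edges $(t,t')$, total at most $w$. By the triangle inequality,
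$$\mathbb E\,\|\lambda(u',1)-\lambda(u,1)\|\le\frac{w}{2\ell}=\frac K{16}.$$
Since at least half of the points are clean, some clean $u$ has $\mu(\lambda-\lambda(u,1))\le K/8$. This proves the claim.

Let $\mathcal E$ be the set of equations $e_\lambda$ with at most $w$ variables and $\mu(\lambda)\le K/8$. It contains $E_\ell$. By the claim, it contains every linear combination of two of its members that has at most $w$ variables. If a member $e_\lambda$ has no variables, then $\lambda$ is constant because $\Gamma$ is connected, and (1) shows that the member is $0=0$.

Let $\mathcal F$ contain the assignments to at most $w$ variables that satisfy all members of $\mathcal E$ within their domain. It contains the empty assignment and is closed under restriction.

Let $\alpha\in\mathcal F$ assign fewer than $w$ variables, and let $z$ be a further variable. Consider the members of $\mathcal E$ that contain $z$ and otherwise only assigned variables. If there are none, any value for $z$ will do. Otherwise, choose the value that satisfies one of them, say $e$. For any other one, subtracting a multiple of $e$ to cancel $z$ gives a member of $\mathcal E$ that $\alpha$ satisfies. So the extension lies in $\mathcal F$. ∎

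**Proof of Lemma 9.** Expand the model $\mathcal I$ of Lemma 7 to a model of $\mathcal T^+$. As $\mathcal T^+$ is name-free, every $\mathcal I_\xi$ satisfies it. Names that are neither owned nor in $G$ get a fixed value.

*Step 1: random seeds.* The *sites* are the variables and equations of $E$.

- A *seed* for a variable $z$ consists of an index $i(z)\in[R]$ and values for all shares $z_i$ with $i\ne i(z)$.
- A *seed* for an equation $e$ consists of an index $j(e)\in[R]$ and values for all $z^e_{ij}$ with $j\ne j(e)$ that satisfy the columns $(e,j)$, $j\ne j(e)$.

Each site has at most $M$ seeds, for a constant $M$. We choose a family $\omega$ of seeds uniformly and independently.

Together with an assignment $\zeta$ to the variables of $E$, the seeds determine an assignment $\xi(\omega,\zeta)$ for $E^R$. The missing shares are fixed by $\sum_iz_i=\zeta(z)$, and then the variables of the missing columns are fixed by the rows. If $\zeta$ satisfies $e$, then $\xi(\omega,\zeta)$ satisfies all rows and columns of $e$. We call a literal *true under* $(\omega,\zeta)$ if it holds in $\mathcal I_{\xi(\omega,\zeta)}$.

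A set of sites is *closed* if it contains the variables of each of its equations. For a literal $L$, let $S(L)$ be the least closed set that contains

- $z$, if a name in $L$ is owned by a share of $z$, and
- $e$, if a name in $L$ is owned by a row or column of $e$, or by some $z^e_{ij}$.

Then $S(L)$ has at most $7b$ sites, of which at most $6b$ are variables. By (G3), the truth of $L$ depends only on the restrictions of $\omega$ and $\zeta$ to $S(L)$.

*Step 2: satisfiable literals can be forced.* A *state* consists of a closed set $U$, seeds on $U$, and an assignment $\alpha$ to the variables in $U$. A literal $L$ is *live* if it is true under some $(\omega,\zeta)$ that extends the state, where $\zeta$ satisfies the equations in $S(L)$. We claim that then some choice of seeds on $S(L)\setminus U$ makes $L$ true for *all* assignments that extend $\alpha$.

Take a witnessing pair and put $\xi=\xi(\omega,\zeta)$. We choose new indices for the sites in $S(L)\setminus U$.

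- For an equation $e$, choose $j(e)$ so that no name in $L$ is owned by the column $(e,j(e))$ or by one of its variables.
- For a variable $z$, choose $i(z)$ so that no name in $L$ is owned by $z_{i(z)}$ or by a row $(e,z,i(z))$.

This is possible because $R>b$ and each name excludes at most one index per site. Fill the new seeds with the values of $\xi$. They are valid seeds, since $\xi$ satisfies all columns of the equations in $S(L)$.

Under the new seeds and any extension of $\alpha$, the owner of each name in $L$ has the same values as under $\xi$:

- Everything that belongs to a site in $U$ is fixed by the state, since $U$ is closed.
- Any other owning share, column or variable $z^e_{ij}$ is fixed by a new seed.
- For an owning row $(e,z,i)$ with $e\notin U$, the share $z_i$ is fixed by the state or by a new seed. The seed of $e$ fixes all but one of the $z^e_{ij}$, and the row itself determines the last one.

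This proves the claim. Random seeds make this choice with probability at least $\delta=M^{-7b}$.

*Step 3: switching.* This step follows the induction of [22]. Fix a clause $C$ and seeds $\omega$. A partial assignment $\alpha$ *forces* $C$ if some $L\in C$ is true for all $\zeta\supseteq\alpha$. It *refutes* $C$ if no $L\in C$ is true for any $\zeta\supseteq\alpha$ that satisfies the equations in $S(L)$. Let $\mathrm{dp}(\omega,\alpha)$ be the least depth of a decision tree, querying variables of $E$, such that $\alpha$ together with any branch forces or refutes $C$.

We show that for each $j\le7b$ there is $\varepsilon_j>0$, independent of $C$ and $E$, with the following property. In any state where each live literal of $C$ has at most $j$ sites outside $U$,
$$\Pr[\mathrm{dp}(\omega,\alpha)>h]\le2^{-\varepsilon_jh}\qquad\text{for all real }h\ge0,\tag{2}$$
where the probability is over the seeds outside $U$.

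If no literal is live, then $\alpha$ refutes $C$. If a live literal has all its sites in $U$, then $\alpha$ forces $C$. In both cases the depth is $0$. This settles $j=0$ with $\varepsilon_0=1$, and we exclude these two cases from now on.

For $j>0$, choose $\eta\in(0,1/j)$ so small that
$$p^{j\eta}\,2^{-\varepsilon_{j-1}(1-j\eta)}\le2^{-\varepsilon_{j-1}/2}.$$
Take a maximal family of live literals whose sets $S(L)\setminus U$ are pairwise disjoint. If it has at least $\eta h$ members, then by Step 2 and independence, $\alpha$ fails to force $C$ with probability at most $(1-\delta)^{\eta h}$.

Otherwise, add the sites of these literals to $U$. This adds at most $j\eta h$ sites and keeps $U$ closed. Fix their seeds and query their variables. Every literal that is live in a resulting state was live before. By maximality, it now has at most $j-1$ sites outside $U$. The induction hypothesis and a union bound over the answers show that the depth exceeds $h$ with probability at most
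$$p^{j\eta h}\,2^{-\varepsilon_{j-1}(1-j\eta)h}\le2^{-\varepsilon_{j-1}h/2}.$$
Thus (2) holds with $\varepsilon_j=\min(\delta\eta,\varepsilon_{j-1}/2)$.

*Step 4: following the proof.* Take a proof of size $s$ and put $h=(1+\log s)/\varepsilon_{7b}$. By (2) for the empty state, there are seeds $\omega$ under which every clause of the proof has a decision tree of depth at most $h$. Fix them, and suppose that
$$w\ge(b+1)h+12b^2 .$$
Let $\mathcal F$ witness $w$-consistency. We show by induction along the proof that no $\alpha\in\mathcal F$ with at most $h$ variables refutes any of its clauses. All extensions below assign at most $w$ variables.

Axioms of $\mathcal T^+$ and facts of $\mathcal A_G$ are always true and have no sites. Any other fact $L$ comes from a row or column of some $e\in E$. Extend $\alpha$ within $\mathcal F$ to the variables of $e$ and of $S(L)$. Every total extension of the result makes $L$ true and satisfies the equations in $S(L)$. So $\alpha$ does not refute $L$.

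Now let $C$ be inferred from $C_1,\dots,C_n$. Extend $\alpha$ within $\mathcal F$ along one branch of the tree of each $C_i$. Each branch is itself a member of $\mathcal F$ with at most $h$ variables. By induction it does not refute $C_i$, so it forces some $L_i\in C_i$ to be true. Take $C'\subseteq C$ as in Definition 3, and extend further within $\mathcal F$ to the variables in $S(L)$ for all $L\in C'$. Under any total extension, some $L\in C'$ is true, and the equations in $S(L)$ hold. So $\alpha$ does not refute $C$.

However, the empty assignment refutes the goal, because $\mathbf q$ is false in every $\mathcal I_\xi$. Therefore
$$w<(b+1)\frac{1+\log s}{\varepsilon_{7b}}+12b^2,$$
which gives the claimed bound. ∎

**Proof of Lemma 10.** Let $E'\subseteq E_\ell$ consist of the equations for $v_0$ and for at most $k$ vectors that span it. Then $E'$ and $(E')^R$ are unsolvable. By (G2), the corresponding ABox $\mathcal B\subseteq\mathcal A_{E_\ell^R}$ entails $Q$.

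Let $V$ be the set of names of $\mathcal B$ outside $G$. We place them on $\Gamma$. Names that stem from $x_t$ or $e_{i,t}$ go to $t$, and names that stem from $y_{i,f}$ go to an endpoint of $f$. Each vertex receives $O(k)$ names. Names in a common fact are at distance at most $2$. So the members of a connected set of size at most $m$ are at distance less than $2m$ from each other.

For each connected $X\subseteq V$ with $|X|\le m$, consider the truth assignments $\tau$ to $\Lambda^G_X$ that agree with no countermodel of $\mathcal B|_{G\cup X}$. Let $F$ be the propositional formula with one clause excluding each such $\tau$. By Lemma 13, $F$ is unsatisfiable. By Lemma 2, each $[\tau]$ has a proof of constant tree size. Hence a resolution refutation of $F$ gives a proof of $\mathbf q$, by adding $\mathbf q$ to every line. Size and tree size grow by at most a constant factor.

Apart from the constantly many variables in $\Lambda_G$, the formula $F$ has $O(k)$ variables at each vertex of $\Gamma$. They share a clause only if their distance is less than $2m$. Call the first $2m$ vertices of a path its *top*. Different paths interact only through their tops.

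*Size.* Form a tree decomposition by sliding across the grid a bag that holds the tops in $2m$ consecutive columns. For each path, attach a chain of bags that slides a window of $2m$ vertices from its top to its end. This shows that the primal graph of $F$ has treewidth $O(k\ell)$. An unsatisfiable formula with $\nu$ variables and primal treewidth $\theta$ has a resolution refutation of size $\nu2^{O(\theta)}$ [21]. As $\nu=O(k\ell^2d)$, the first bound follows.

*Tree size.* Query the variables in $\Lambda_G$, and those at the tops in the $2m$ middle rows and $2m$ middle columns. This separates the four quadrants. Some connected component of the restricted formula is unsatisfiable, and we recurse into it. The side lengths halve, so after $O(k\ell)$ queries at most part of a single path remains. We halve it repeatedly by querying the variables at $2m$ consecutive vertices. The resulting decision tree finds a false clause within depth $O(k(\ell+\log d))$, and it yields a tree-like refutation of the required size. ∎

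**Proof of Theorem 6.** Let $\mathfrak D$ be $b$-local, and take $p$ from Lemma 7. Given an instance of gap decoding, put $N=(n+1)d$. We may assume $k\le N$. We output
$$\mathcal A=\mathcal A_{E_\ell^R}\qquad\text{and}\qquad s=2^{c_1k\ell},$$
with $\ell$ chosen below. The ABox always entails $Q$ and has $O(N\ell^2)$ facts.

Each choice of $\ell$ will satisfy $\ell\ge K$ and $N\le2^{k\ell}$. By Lemma 10, there is then a constant $c_1$, independent of $\gamma$, such that $|\mathcal A|\le s$ and yes-instances have proofs of size at most $s$. If also $\ell\ge\log d$, the same holds for tree size.

For no-instances, Lemmas 8 and 9 give the lower bound $2^{\varepsilon\gamma k\ell/8-c_0}$. This exceeds $s^c$ if we choose $\gamma$ with $\varepsilon\gamma/8>c\,c_1+c_0$.

(a) Take $\ell=K+\lceil\log N\rceil$. Then $\mathcal A$ and the binary representation of $s$ are computable in polynomial time, and $\ell\ge\log d$.

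(b) Take $\ell=K+\lceil(\log N)/k\rceil$. Then $s\le2^{c_1(\gamma k^2+k)}N^{c_1}$. An algorithm that runs in time polynomial in $s$ would thus be a fixed-parameter algorithm for gap decoding.

(c) First apply a uniformly random linear map $\mathbb F_p^d\to\mathbb F_p^{d'}$ to all vectors, where $d'=\lceil K\log(p(n+1))\rceil+2$. Yes-instances are preserved. In a no-instance, there are at most $(p(n+1))^K$ differences between $v_0$ and a combination of at most $K$ other vectors. Each is nonzero and is sent to zero with probability $p^{-d'}$. So a no-instance is preserved with probability at least $3/4$.

For the new instance, take $\ell=K+\lceil(\log N)/k\rceil+\lceil\log d'\rceil$. Compared with (b), the number $s$ grows by a factor of at most $(2d')^{c_1k}$. Since $d'=O(k\log(n+1))$, this factor is at most $f(k)(n+1)$ for a computable function $f$. An algorithm that runs in time polynomial in $s$ thus gives a randomized fixed-parameter algorithm for gap decoding. ∎

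**Proof of Theorem 4.** Theorem 5 shows that 1 implies 2, and clearly 2 implies 3.

Suppose that 3 holds. Choose $c$ such that the automating algorithm halts within $s^c$ steps whenever $s\ge2$ bounds both $|\mathcal A|$ and the minimal proof size. To solve $\mathsf{Gap}_c$, run it for $s^c$ steps. In the first case of $\mathsf{Gap}_c$, it halts. In the second, it cannot write down a proof in that time. By Theorem 6(b), $Q$ is Datalog-rewritable. ∎

### A.4 Constraint Satisfaction

**Proof of Theorem 11.** If $\mathrm{CSP}(\mathbb T)$ has bounded width, then its unsatisfiable instances have resolution refutations of constant width [6, 8]. These can be found in polynomial time by saturation.

Otherwise, let $\Sigma$ be the signature of $\mathbb T$, and let $\mathbf q=\exists x.Z(x)$ for a fresh predicate $Z$. Let $\mathcal T$ consist of the rules
$$\top(x)\to\bigvee_tP_t(x),\qquad P_t(x)\land P_{t'}(x)\to\bot,\qquad r(\vec x)\land\bigwedge_iP_{t_i}(x_i)\to\bot,$$
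for all $t\ne t'$, all $r\in\Sigma$ and all $\vec t\notin r^{\mathbb T}$. An ABox entails this OMQ iff it has no homomorphism to $\mathbb T$. So the OMQ is not Datalog-rewritable.

Every clause of the direct encoding has bounded length and follows from $\mathcal T$ and at most one fact. A resolution refutation of size $s$ thus gives a proof of size $O(s)$ in a fixed local deriver, and Lemma 9 applies to it.

For the upper bound, take the ABox $\mathcal B$ from the proof of Lemma 10. Its direct encoding is unsatisfiable, and the same tree decomposition shows that it has primal treewidth $O(k\ell)$. It therefore has a refutation of size $2^{O(k\ell)}d$. The proofs of Theorems 6(b) and 4 now apply unchanged.

Finally, parity equations with three variables do not have bounded width [17]. Their usual clausal encoding arises from the direct one by replacing $P_0(a)$ with $\neg P_1(a)$, which changes the minimal refutation size by at most a constant factor. ∎
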